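# Polynomial or Exponential: Continuum-Armed Bandits under Second-Order Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuum-armed bandit problem with $d$ parameters requires exponentially many trials unless its cost functions are restricted. We consider all restrictions given by convex constraints on the value, gradient and Hessian of the cost, subject to a symmetry condition and a nondegeneracy condition. Each such class has a number $\gamma$, which measures the failure of a Jensen inequality. On smooth costs, bandit gradient descent reaches average regret $\gamma+\epsilon$ against an adversary after $\mathrm{poly}(d,1/\epsilon)$ trials. No algorithm reaches $\gamma-\epsilon$ in subexponentially many trials, even on one fixed cost function observed without noise. Hence regret polynomial in $d$ and polynomially sublinear in the horizon is possible exactly when $\gamma=0$. The theorem also determines the optimal approximation factor of each class. For classes closed under averaging of variables, we extend it to convex strategy sets and, under a one-sided Lipschitz condition on the cube, give a linear-time algorithm needing only $O_\epsilon(d^2)$ trials.

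## 1 Introduction

In the continuum-armed bandit problem, an algorithm sets $d$ parameters in each of $n$ trials and learns only the cost of the setting it chose. Kleinberg [12] nearly determined the optimal regret for $d=1$ and observed that smoothness alone cannot prevent exponential dependence on $d$. He asked which classes of costs admit regret polynomial in $d$ and sublinear in $n$. He and, independently, Flaxman, Kalai and McMahan [7] showed that convex costs do, by feeding simulated gradients to Zinkevich's greedy projection algorithm [22].

The question has since been studied mostly one class at a time. For convex costs the regret is now known to be $\tilde O(d^{3/2}\sqrt n)$ [3]. Submodular costs can be handled through a convex extension [2, 9]. Costs given by a link function on subsets of fixed size are classified in [4]. For submodular *rewards* one must settle for an approximation factor, and the factors attainable online are still being improved [1, 15]. General transfers from offline to online algorithms are known for linear costs [11] and for suitable greedy algorithms [14].

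Convexity, submodularity, diminishing returns, monotonicity and geodesic convexity are all convex constraints on the first two derivatives of the cost. We answer Kleinberg's question for every symmetric, nondegenerate class of this kind. Draw a cost function $f$ and a strategy $z$ jointly at random, in such a way that no single variable of $z$ affects the conditional mean of $f$. Let $\gamma$ be the supremum of $\min_x \mathbf E f(x)-\mathbf E f(z)$ over such distributions. We prove that, as $d\to\infty$, the optimal average regret is $\gamma+o(1)$ at every horizon from a fixed polynomial in $d$ up to $e^{o(d)}$ (Theorems 3.3 and 4.2).

This has three consequences.

1. No class has intermediate complexity. Nothing is gained between polynomial and exponential horizons.
2. Any guarantee obtainable from subexponentially many exact evaluations of one function is obtainable against an adversary with noisy bandit feedback.
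3. Greedy projection with simulated gradients, the method of [7, 12], is always enough. Only the rule for simulating the gradient depends on the class.

These statements apply equally to approximation factors. Section 5 treats convex strategy sets and running time.

The closest earlier work is Vondrák's symmetry gap technique [20], which builds on [6]. It proves lower bounds for submodular maximization by cloning variables and blending two functions with a slowly varying cutoff. Section 4 adapts that construction. What is new is that first-order decorrelation can replace symmetry, for every second-order class, and that the resulting bound is always attained. The conclusion resembles Raghavendra's theorem on constraint satisfaction [16], and our reduction to constant dimension is in the spirit of [17], but no complexity assumption is needed here. Inequality (1) below is a form of the "linearizability" that [15] uses as a sufficient condition. Our results show that it is also necessary. Choosing estimators by a minimax argument follows [8, 13]. Those papers bound regret through horizon-dependent complexity measures, but do not give the three consequences above.

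We do not improve the convergence rates for convex costs, and our exponents are not optimized. The sampling rules are obtained non-constructively, and $\gamma$ may be hard to evaluate for a given class.

## 2 Terminology and Conventions

Fix a convex body $X\subset\mathbb R^r$, for example $[0,1]$. A strategy is a tuple $x=(x_1,\dots,x_d)$ of *variables* $x_i\in X$. The strategy set $S$ is $X^d$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\nabla_i$ for the gradient in $x_i$. The *jet* of $f$ at $x$ is $J_xf=(f(x),\nabla f(x),\nabla^2f(x))$, with norm

$$\|J_xf\|=\max\big\{|f|,\ d\,|\nabla_if|,\ d\,|\nabla_i\nabla_if|,\ d^2|\nabla_i\nabla_jf|\big\},$$

the maximum being over all $i$ and all $j\ne i$. With these weights, smooth averages such as $d^{-2}\sum_{i,j}u(x_i,x_j)$ have jets of bounded norm.

Let $\mathcal F=(\mathcal F_d)_{d\ge1}$, where $\mathcal F_d$ is a set of $C^3$ functions $X^d\to[-1,1]$. For $B\ge1$, let $\mathcal F_d(B)$ consist of the members whose partial derivatives of orders one to three are bounded by $B$. We call $\mathcal F$ a *second-order class* if it satisfies three conditions.

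**Shape** There are convex sets $\Gamma_d(x)$ such that a $C^3$ function lies in $\mathcal F_d$ if and only if $J_xf\in\Gamma_d(x)$ for all $x$.

**Symmetry** If $f\in\mathcal F_m$ and $v_1,\dots,v_m\le d$ are distinct, then $x\mapsto f(x_{v_1},\dots,x_{v_m})$ lies in $\mathcal F_d$.

**Slack** There are constants $\sigma>0$, $B_0\ge1$ and functions $Q_d\in\mathcal F_d(B_0)$ such that $\Gamma_d(x)$ contains the ball of radius $\sigma$ about $J_xQ_d$, for all $d$ and $x$.

Here are examples with $X=[0,1]$, where $\bar x$ is the mean of the variables.

- Convex costs, with $Q_d=\frac1{2d}\sum x_i^2$.
- Submodular costs ($\partial_i\partial_jf\le0$ for $i\neq j$), with $Q_d=-\bar x^2/2$.
- Negated rewards with diminishing returns ($f\le0$ and all $\partial_i\partial_jf\ge0$), with $Q_d=\frac14(\bar x^2+\frac1d\sum x_i^2-3)$.

The constraints may depend on $x$. For instance, geodesic convexity for a product metric qualifies whenever $X$ carries a smooth function with positive definite Riemannian Hessian.

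We use two models for the costs $C_1,\dots,C_n\in\mathcal F_d$. Upper bounds are proved in the first and lower bounds in the second, which is a special case.

**Adversarial** The sequence is arbitrary and fixed in advance. On playing $u_t$, the algorithm observes a random number in $[-1,1]$ with conditional mean $C_t(u_t)$.

**Fixed** All the $C_t$ equal one function $C$, which is observed exactly.

Algorithms may be randomized and know $n$, $B$ and $\mathcal F$. Fix $\alpha>0$. The *regret* is

$$R_n=\max_{z\in S}\ \mathbf E\sum_{t=1}^n\big(C_t(u_t)-\alpha\,C_t(z)\big).$$

Ordinary regret has $\alpha=1$, and other values express approximation factors. Constants in $O(\cdot)$ may depend on $X$, $\mathcal F$ and $\alpha$.

A *pair* is a finitely supported random element $(f,z)$ of $\mathcal F_d\times S$. Its *gap* is $\min_{x\in S}\mathbf Ef(x)-\alpha\,\mathbf Ef(z)$. It is *balanced* if $\mathbf E[f\mid z_i]=\mathbf Ef$, as functions, for every $i$. The *Jensen gap* of the class is

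$$\gamma=\sup\{\text{gap of }(f,z):\ d\ge1,\ (f,z)\text{ a balanced pair on }X^d\}.$$

Note that $|\gamma|\le1+\alpha$, and that $\gamma\ge0$ when $\alpha=1$.

We give two examples with $\alpha=1$. For convex costs, put $y=\mathbf Ez$. Balance gives $\mathbf E\langle\nabla f(y),z-y\rangle=0$, so $\mathbf Ef(z)\ge\mathbf Ef(y)$ and $\gamma=0$.

Next, take the concave costs on $[0,1]^d$ with $u^\top\nabla^2f\,u\ge-\kappa\|u\|_\infty^2$, where $0<\kappa\le1$. Here $\gamma=\kappa/8$. Expanding at the center of the cube, and then using balance and concavity, gives $\mathbf Ef(z)\ge\mathbf Ef(\mathbf Ez)-\kappa/8$. Conversely, let $z$ be uniform on $\{0,1\}^d$ and

$$f(x)=-\frac\kappa2\Big(\frac1d\sum_i(2z_i-1)(x_i-\tfrac12)\Big)^2.$$

This pair is balanced and has gap $(1-1/d)\kappa/8$.

## 3 Algorithms for product strategy sets

The algorithm runs greedy projection on a compact convex set $\mathcal P\subseteq[0,1]^N$ of diameter at most $\sqrt{2d}$. Strategies are encoded by a map $\lambda:S\to\mathcal P$.

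A *sampling rule* assigns to each $p\in\mathcal P$ a random tuple $(x,y,h,h_0)$, consisting of a strategy $x\in S$, a probe $y\in S$, and vectors $h,h_0\in\mathbb R^N$. The rule has *size* $W$ if $\mathbf E(|h|+|h_0|)^2\le W^2$ for every $p$. It has *error* $\beta$ if, for all $p$, all $z\in S$ and all costs $f$ under consideration,

$$\mathbf Ef(x)-\alpha f(z)\le\beta+\mathbf E\big\langle f(y)h+h_0,\ p-\lambda(z)\big\rangle.\tag{1}$$

---

ALGORITHM $\mathbf{SGP}(\epsilon)$
$\mu\leftarrow\sqrt{2d\epsilon/n}\,/\,W$, and $p_1\leftarrow$ any point of $\mathcal P$
**for** $t=1,\dots,n$
  Draw $(x,y,h,h_0)$ from the sampling rule at $p_t$.
  With probability $1-\epsilon$: play $x$ and set $g_t\leftarrow0$.
  Otherwise: play $y$, observe $\hat C$, and set $g_t\leftarrow(\hat Ch+h_0)/\epsilon$.
  $p_{t+1}\leftarrow$ the point of $\mathcal P$ nearest to $p_t-\mu g_t$.
**end**

Figure 1: Simulated greedy projection with a general sampling rule

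---

**Lemma 3.1.** *With a rule of error $\beta$ and size $W$, algorithm $\mathbf{SGP}(\epsilon)$ has $R_n\le(\beta+2\epsilon)n+W\sqrt{2dn/\epsilon}$.*

*Proof.* Projection is nonexpansive. Expanding $|p_{t+1}-\lambda(z)|^2$ and telescoping, as in [22], gives

$$\sum_t\langle g_t,p_t-\lambda(z)\rangle\le\frac d\mu+\frac\mu2\sum_t|g_t|^2.$$

Given the past, $g_t$ has mean $\mathbf E[C_t(y)h+h_0]$ and second moment at most $W^2/\epsilon$. Take expectations and apply (1). Probing adds at most $2\epsilon$ to the expected cost of each trial. $\square$

**Lemma 3.2.** *Let $\beta\ge-(1+\alpha)$ and $\eta>0$. Suppose that every pair in $\mathcal F_d(B)\times S$ satisfying*

$$\|\mathrm{Cov}(f(y),\lambda(z))\|_\infty\le\eta\quad\text{for all }y\in S\tag{2}$$

*has gap at most $\beta$. Then $\mathcal F_d(B)$ has a sampling rule of error $\beta$ and size $W=4(1+\alpha)/\eta$.*

*Proof.* Fix $p$. Adjoin to $S$ an isolated point $*$, and set $f(*)=1$. Consider the game in which the minimizer picks $x\in S$, $y\in S\cup\{*\}$ and a signed coordinate vector $v$, the maximizer picks $(f,z)$, and the payoff is

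$$f(x)-\alpha f(z)-Wf(y)\langle v,p-\lambda(z)\rangle.$$

The minimizer's mixed strategies form a weakly compact convex set, on which the payoff is continuous and affine. By the minimax theorem [5], the minimizer can guarantee $\beta$ provided that every finitely supported strategy of the maximizer has a response with payoff at most $\beta$.

Such a strategy is a pair. The best response to it yields its gap minus $W\Delta$, where

$$\Delta=\max_{y\in S\cup\{*\}}\|\mathbf E[f(y)(\lambda(z)-p)]\|_\infty.$$

The covariance in (2) has norm at most $2\Delta$. If $\Delta\le\eta/2$, the hypothesis applies. Otherwise the payoff is at most $1+\alpha-W\eta/2\le\beta$.

Draw $(x,y,v)$ from the minimizer's optimal strategy. If $y\ne*$, put $(h,h_0)=(Wv,0)$. If $y=*$, put $(h,h_0)=(0,Wv)$ and probe anywhere. $\square$

(To make the rule measurable in $p$, round $p$ to a finite net. This increases the error by an arbitrarily small amount.)

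We also need an interpolation inequality. Let $Y$ be a fixed convex body. If $|u|\le\eta\le1$ on $Y$ and the third partials of $u$ are bounded by $B\ge1$, then

$$|\nabla u|+|\nabla^2u|=O_Y(B\eta^{1/3}).\tag{3}$$

To see this, put $s=\eta^{1/3}$ and let $T$ be the quadratic Taylor polynomial of $u$ at $x$. The quadratic $y\mapsto T(x+s(y-x))$ is $O_Y(Bs^3)$ on $Y$. Hence so are its derivatives at $x$, which are $s\nabla u(x)$ and $s^2\nabla^2u(x)$.

**Theorem 3.3.** *For every second-order class, there is a sampling rule with which $\mathbf{SGP}$ achieves, in the adversarial model on $\mathcal F_d(B)$,*

$$R_n\le\gamma n+O\big(B^2d^2\,n^{1-1/(6r+16)}\big).$$

*Proof.* Let $\epsilon=(Bd)^2n^{-1/(6r+16)}$. The claim is trivial unless $\epsilon<1/2$. Let $A\subset X$ be an $\epsilon/(Bd)$-net of size $k=O((Bd/\epsilon)^r)$. Let $\mathcal P$ be the product of $d$ probability simplices on $A$, and let $\lambda(z)_{ia}$ indicate that $z_i$ rounds to $a$. Put

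$$\eta=c\,\big(\epsilon^2/(kd^3B)\big)^3$$

for a small constant $c$. We show that every pair satisfying (2) has gap at most $\gamma+O(\epsilon)$, by repairing it into a balanced pair.

Rounding $z$ changes the gap by $O(\epsilon)$, so assume $z\in A^d$. Let $b_{ia}(y)=\mathrm{Cov}(f(y),\mathbf 1[z_i=a])$. Then $\sum_ab_{ia}=0$, and the third partials of $b_{ia}$ are bounded by $B$. Applying (3) in at most two variables at a time gives $\|J_yb_{ia}\|=O(d^2B\eta^{1/3})$.

Draw $z'$ uniformly from $A^d$ and toss two coins of bias $\epsilon$, all independently. If the first coin shows heads, replace $z$ by $z'$. If the second shows heads, replace $f$ by $Q_d$. The covariances are now $(1-\epsilon)^2b_{ia}$. When both coins show heads, add to $Q_d$ the correction

$$-\frac{(1-\epsilon)^2k}{\epsilon^2}\sum_{j=1}^d b_{j,z'_j}.\tag{4}$$

Its jets have norm $O(kd^3B\eta^{1/3}/\epsilon^2)\le\sigma$, so the corrected function lies in $\mathcal F_d$. Each summand in (4) has mean zero, and only the summand $j=i$ is correlated with $\mathbf 1[z_i'=a]$. The correction therefore changes the $(i,a)$ covariance by exactly $-(1-\epsilon)^2b_{ia}$.

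The new pair is balanced, so its gap is at most $\gamma$. It equals the old pair with probability at least $1-2\epsilon$, so the old gap is at most $\gamma+O(\epsilon)$.

Lemma 3.2 gives a rule of error $\gamma+O(\epsilon)$ and size $O((Bd)^{3r+9}\epsilon^{-3r-6})$. By Lemma 3.1,

$$R_n\le\gamma n+O\big(\epsilon n+(Bd)^{3r+10}\epsilon^{-3r-7}\sqrt n\big)=\gamma n+O(\epsilon n).\qquad\square$$

## 4 Lower bounds for product strategy sets

Algorithm $\mathbf{SGP}$ remembers only one distribution per variable. One might expect an algorithm that also learned interactions between variables to do better. We show that it cannot, because once the first-order information about the optimum is hidden, all the remaining information can be erased without leaving the class.

Fix a polynomial map $\phi:X\to\mathbb R^q$ such that $\Omega=\operatorname{conv}\phi(X)$ is a convex body. For each $i\le m$, fix finitely many *labels* $a$ with weights $w_{ia}>0$ summing to one. Let $\Pi$ be the set of arrays $\pi=(\pi_{ia})$ with entries in $\Omega$, and put $\bar\pi_i=\sum_aw_{ia}\pi_{ia}$. For $y\in\Omega^m$, let $[y]$ be the array with entries $[y]_{ia}=y_i$. For $G\in C^3(\Pi)$, define

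$$\bar G(y)=G([y]),\qquad D_{ia}G(y)=\nabla_{ia}G([y])-w_{ia}\nabla_i\bar G(y).$$

Thus $\sum_aD_{ia}G=0$. The quantity $DG$ measures the first-order information about the labels.

For large $d$, fix disjoint groups $V_1,\dots,V_m$ of $M=\lfloor d/m\rfloor$ variables each. Split each $V_i$ uniformly at random into parts $V_{ia}$ of prescribed sizes $w_{ia}M+O(1)$. Let $y_i(x)$ be the mean of $\phi(x_v)$ over $V_i$, and let $\pi_{ia}(x)$ be its mean over $V_{ia}$. Call $G$ *liftable* if, for all large $d$ and all splits, the functions

$$F_0(x)=\bar G(y(x)),\qquad F_1(x)=G(\pi(x))$$

lie in $\mathcal F_d$. Note that $F_0$ does not depend on the split.

**Lemma 4.1.** *For each $\theta\in(0,1/2)$ there is $\eta>0$, independent of $G$, with the following property. Let $G$ be liftable and let $Y\subseteq\Omega^m$ be compact. Assume that either*

- *(i) $DG=0$ on $Y$, or*
- *(ii) $DG$ is a $C^3$ function with $\|DG\|_{C^2}\le\eta$.*

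*Let $\pi^*\in\Pi$ have entries in $\phi(X)$. Assume that for large $d$ the set $S=\{x:y(x)\in Y\}$ contains the strategies with $\pi(x)=\pi^*$. Then there is $c>0$ such that, for all large $d$ and all $n\le e^{cd}$, every algorithm on $S$ has*

$$R_n\ge n\big(\min\nolimits_Y\bar G-\alpha G(\pi^*)-3(1+\alpha)\theta\big)$$

*in the fixed model, for some $C\in\mathcal F_d(B_0)$.*

*Proof.* In case (i) put $e=0$. In case (ii) put $e(\pi)=\sum_{i,a}\langle D_{ia}G(\bar\pi),\pi_{ia}-\bar\pi_i\rangle$. In both cases $\|e\|_{C^2}\le K_0\eta$, with $K_0$ independent of $G$. Define

$$H(\pi)=G(\pi)-\bar G(\bar\pi)-e(\pi).$$

Both $H$ and $\nabla H$ vanish on $\Sigma=\{[y]:y\in Y\}$. In case (ii) this uses $\nabla_{ia}e([y])=D_{ia}G(y)$, which follows from $\sum_aD_{ia}G=0$. Let $\rho$ denote distance from $\Sigma$. Taylor's theorem on the convex set $\Pi$ gives $|H|\le K\rho^2$ and $|\nabla H|\le K\rho$ for some $K$.

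*The cutoff.* Let $\chi_s$ be the indicator of $\{\rho\ge2s\}$ convolved with a smooth bump of radius $s$. It takes values in $[0,1]$, vanishes where $\rho\le s$, and equals one where $\rho\ge3s$. Its derivatives of order $j$ are at most a constant times $s^{-j}$. Choose $s_0\in(0,1]$, with $s_0\le\rho(\pi^*)$ if $\rho(\pi^*)>0$, and put

$$\chi=\frac1\ell\sum_{j=1}^\ell\chi_{s_04^{-j}}.$$

The derivatives of the summands have disjoint supports. Hence, for some $K'$ independent of $\ell$,

$$|H|\,|\nabla\chi|+|H|\,|\nabla^2\chi|+2|\nabla H|\,|\nabla\chi|\le K'/\ell.\tag{5}$$

*The cost function.* Define $H_d$ like $H$, but use the actual proportions $|V_{ia}|/M$ in place of $w_{ia}$ in the argument of $\bar G$. Then $H_d\circ\pi=F_1-F_0-e\circ\pi$. Since $H_d\to H$ in $C^2$, inequality (5) holds for $H_d$ with $2K'/\ell$ on the right, once $d$ is large. Set

$$C=(1-\theta)\big(F_0+(\chi H_d)\circ\pi\big)+\theta Q_d,\qquad C_0=(1-\theta)F_0+\theta Q_d.$$

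We claim that $C\in\mathcal F_d$. Fix $x$, and let $t$ be the number $\chi(\pi(x))$. Put $E=(\chi-t)H_d-te$. Then, as an identity of functions,

$$C=(1-\theta)\big((1-t)F_0+tF_1\big)+\theta\Big(Q_d+\frac{1-\theta}{\theta}\,E\circ\pi\Big).\tag{6}$$

The factor $\chi-t$ vanishes at $\pi(x)$. By (5), the value and first two derivatives of $E$ at that point are therefore at most $2K'/\ell+K_0\eta$.

The map $x\mapsto\pi(x)$ is a sum of functions of single variables, each having derivatives of order $1/d$. The chain rule gives

$$\|J_x(E\circ\pi)\|\le K_1(2K'/\ell+K_0\eta),$$

where $K_1$ depends only on $\phi$ and the weights. Choose $\eta$ with $K_0\eta\le\theta$ and $K_1K_0\eta\le\theta\sigma/2$. Then choose $\ell$ with $2K_1K'/\ell\le\theta\sigma/2$. By Slack, (6) exhibits $J_xC$ as a convex combination of points of $\Gamma_d(x)$. As $x$ was arbitrary, Shape proves the claim.

The partials of $C-\theta Q_d$ of orders one to three tend to zero uniformly as $d\to\infty$. So $C\in\mathcal F_d(B_0)$ for large $d$.

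*The optimum.* Take $x^*\in S$ with $\pi(x^*)=\pi^*$. Either $\chi(\pi^*)=1$, or $\pi^*\in\Sigma$ and $H_d(\pi^*)=0$. In both cases

$$C(x^*)=(1-\theta)\big(G(\pi^*)-e(\pi^*)\big)+\theta Q_d(x^*)\le G(\pi^*)+3\theta.$$

*Indistinguishability.* Fix $x\in S$. By Hoeffding's inequality for sampling without replacement [10], we have $|\pi(x)-[y(x)]|\le s_04^{-\ell}$ except with probability $e^{-2cd}$, for some $c>0$ independent of $x$. On this event $\chi(\pi(x))=0$, so $C(x)=C_0(x)$.

Run the algorithm on $C_0$. Its plays are independent of the split, and each costs at least $\min_Y\bar G-2\theta$. With the same internal randomness, the run on $C$ is identical except with probability $ne^{-2cd}\le\theta/2$. The expected cost per trial on $C$ is therefore at least $\min_Y\bar G-3\theta$. Some split attains at least this average. $\square$

**Theorem 4.2.** *For every second-order class and every $\epsilon>0$ there is $c>0$ such that the following holds. For all large $d$ and all $n\le e^{cd}$, every algorithm has $R_n\ge(\gamma-\epsilon)n$ in the fixed model, for some $C\in\mathcal F_d(B_0)$.*

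*Proof.* Take a balanced pair $(f,z)$ on $X^m$ with gap greater than $\gamma-\epsilon/2$. We may assume that $f$ is always a polynomial. Indeed, first replace $f$ by $(1-\theta)f+\theta Q_m$, whose jets lie at depth at least $\theta\sigma$ in the sets $\Gamma_m(x)$. Then choose a basis for the span of the finitely many values of $f$, approximate each basis element in $C^2$ by a polynomial, and extend linearly. These steps preserve balance and membership in $\mathcal F_m$, and they change the gap arbitrarily little.

Let $\phi$ list the nonconstant monomials up to a sufficiently high degree. Then $f(x)=\hat f(\phi(x_1),\dots,\phi(x_m))$, where $\hat f$ is affine in each argument and depends linearly on $f$. Let the labels of group $i$ be the possible values $a$ of $z_i$, with $w_{ia}=\Pr(z_i=a)$. Define

$$G(\pi)=\mathbf E\,\hat f(\pi_{1,z_1},\dots,\pi_{m,z_m}),\qquad\pi^*_{ia}=\phi(a).$$

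We have $F_1(x)=\mathbf Ef(x_{v_1},\dots,x_{v_m})$, where, given $(f,z)$, the $v_i$ are independent and uniform in $V_{i,z_i}$. The same formula with $v_i$ uniform in $V_i$ gives $F_0$. So $G$ is liftable, by Symmetry and the convexity of $\mathcal F_d$. By balance,

$$\nabla_{ia}G([y])=w_{ia}\,\mathbf E[\nabla_i\hat f(y)\mid z_i=a]=w_{ia}\nabla_i\bar G(y),$$

so $DG=0$. Finally, $G(\pi^*)=\mathbf Ef(z)$, and $\min\bar G=\min_x\mathbf Ef(x)$ because $\bar G$ is affine in each argument. Apply Lemma 4.1 with $Y=\Omega^m$ and small $\theta$. $\square$

**Corollary 4.3.** *For a second-order class and any $\alpha>0$, the following are equivalent.*

- *(a) Regret $\mathrm{poly}(B,d)\,n^\beta$, for some $\beta<1$, is achievable on $\mathcal F_d(B)$ in the adversarial model.*
- *(b) For each $\epsilon>0$, some algorithm makes $e^{o(d)}$ exact evaluations of an unknown $C\in\mathcal F_d(B_0)$ and outputs $x$ with $\mathbf EC(x)\le\alpha\min C+\epsilon$.*
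- *(c) Every balanced pair satisfies $\min_x\mathbf Ef(x)\le\alpha\,\mathbf Ef(z)$.*

*Proof.* Given (a), output a uniformly random play to obtain (b). Given (b), play the output repeatedly up to time $\lfloor e^{cd}\rfloor$. Theorem 4.2 then gives $\gamma\le2\epsilon$ for every $\epsilon$, which is (c). Theorem 3.3 shows that (c) implies (a). $\square$

The Shape condition cannot be replaced by convexity of $\mathcal F_d$. Quadratic costs have positive Jensen gap, by the example in Section 2, yet they form a linear bandit problem of dimension $O(d^2)$.

The results carry over to finite alphabets. Let $\Lambda_1\subseteq\mathbb R^r$ and $\Lambda_2\subseteq\mathbb R^{r\times r}$ be closed convex cones with nonempty interior, with $\Lambda_2$ closed under transposition. Let $I\subseteq[-1,1]$ be a nondegenerate interval. For a function on $\{0,\dots,r\}^d$, changing one variable from $0$ to each of $1,\dots,r$ gives a vector of first differences. Doing so in two variables gives a matrix of mixed differences. Let $\mathcal D_d$ consist of the $I$-valued functions for which these always lie in $\Lambda_1$ and $\Lambda_2$ respectively. This includes $k$-submodular functions [21] and submodular functions on powers of any finite lattice [19], as costs or as rewards.

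**Corollary 4.4.** *For each such class there is a number $\gamma$ for which Theorem 3.3 holds with $B=8$, and Theorem 4.2 holds for $n\le\exp(cd^{1/3})$.*

*Proof.* Let $X=\operatorname{conv}\{0,e_1,\dots,e_r\}$. Define $\mathcal F$ by requiring $f\in I$, $\nabla_if\in\Lambda_1$ and $\nabla_i\nabla_jf\in\Lambda_2$ for all $i,j$. Take interior points $c_0\in I$, $u\in\Lambda_1$ and $U=U^\top\in\Lambda_2$. For $0<c_2\ll c_1\ll1$, Slack holds with

$$Q_d=c_0+c_1\langle u,\bar x\rangle+c_2\Big(\bar x^\top U\bar x+\frac1d\sum_ix_i^\top Ux_i\Big).$$

Let $\gamma$ be the Jensen gap of $\mathcal F$. Multilinear extensions of members of $\mathcal D_d$ lie in $\mathcal F_d(8)$, and independent rounding gives unbiased feedback for them. This proves the upper bound.

Conversely, given $C\in\mathcal F_d(B_0)$, put $C'=(1-\theta)C+\theta Q_d$. Replace each variable by the mean of $N$ new variables taking vertex values. The resulting differences are $N^{-1}(\nabla_iC'+O(1/N))$ and $N^{-2}(\nabla_i\nabla_jC'+O(1/N))$. When $N$ is a large multiple of $d^2/\theta$, Slack places them in the cones, and the minimum of the new function is within $O(\theta)$ of $\min C$. So an algorithm for $\mathcal D_{d'}$, for any $d'\ge Nd$, yields one for $C$ in the fixed model, with average regret larger by $O(\theta)$. Apply Theorem 4.2. $\square$

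## 5 Convex strategy sets and a linear-time algorithm

Call $\mathcal F$ *closed under averaging* if substituting, for each variable of a member, a convex combination of $x_1,\dots,x_d$ and a fixed point of $X$ always gives a member of $\mathcal F_d$. Convex costs, rewards with diminishing returns, and the concave costs of Section 2 all have this property.

We first treat convex strategy sets, with $X=[0,1]$. The *$M$-fold clone* of a convex body $S\subseteq[0,1]^m$ is the set of $x\in[0,1]^{mM}$ whose vector of $m$ group means lies in $S$. Let $\mathcal S$ be a family of convex bodies closed under cloning. Examples are all convex bodies, all down-closed ones, and all budget sets $\{\sum x_i\le b\}$. Let $\gamma_{\mathcal S}$ be the supremum of the gap over all $S\in\mathcal S$ and all pairs on $S$ with

$$\mathrm{Cov}(f(y),z)=0\quad\text{for all }y\in S.$$

Costs are defined on the whole cube, but every play must lie in $S$.

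**Theorem 5.1.** *Let $\mathcal F$ be a second-order class closed under averaging.*

*(a) If $S\in\mathcal S$ contains a cube $o+[-\varrho,\varrho]^d$, then $\mathbf{SGP}$ with $\mathcal P=S$ achieves $R_n\le\gamma_{\mathcal S}\,n+\mathrm{poly}(B,d,1/\varrho)\,n^{14/15}$ on $\mathcal F_d(B)$ in the adversarial model.*

*(b) For each $\epsilon>0$ there are $S\in\mathcal S$ and $c>0$ with the following property. For all large $M$ and all $n\le e^{cM}$, every algorithm on the $M$-fold clone of $S$ has $R_n\ge(\gamma_{\mathcal S}-\epsilon)n$ in the fixed model, for some cost in $\mathcal F_{mM}(B_0)$.*

*Proof.* (a) Take $\lambda(z)=z$ and $\epsilon=n^{-1/15}$. Put $s=c\,\epsilon^2\varrho/(Bd^6)$ for a small constant $c$, and $\eta=(s\varrho)^3$. Consider a pair satisfying (2), and let $b_i(y)=\mathrm{Cov}(f(y),z_i)$. This function is now known to be small only on $S$, so we first localize it.

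Let $y\in[0,1]^d$ be within $\ell_\infty$-distance $s$ of some $y'\in S$. By convexity, $S$ contains the cube of half-side $s\varrho$ centered at $(1-s)y'+so$. Central differences show that the partials of $b_i$ of order $j\le2$ at this center are $O(B(s\varrho)^{3-j})$. By Taylor's theorem, those at $y$ are $O(B(ds)^{3-j})$.

Let $\chi$ be the indicator of the $\ell_\infty$-neighborhood of $S$ of radius $s/2$, convolved with a product bump supported in $[-s/2,s/2]^d$. Its partials of order $j$ are $O(s^{-j})$. So $\tilde b_i=\chi b_i$ agrees with $b_i$ on $S$ and satisfies $\|J_y\tilde b_i\|=O(Bd^5s)$ everywhere.

Now repeat the repair in Theorem 3.3. Take $z'=o+\varrho\xi$ for a uniform sign vector $\xi$, and replace (4) by

$$-\frac{(1-\epsilon)^2}{\epsilon^2\varrho}\sum_i\xi_i\tilde b_i.$$

This correction has jets of norm $O(Bd^6s/(\epsilon^2\varrho))\le\sigma$, and it cancels the covariance on $S$. The original gap is therefore at most $\gamma_{\mathcal S}+O(\epsilon)$. Lemmas 3.2 and 3.1 finish the proof, with $W=O(B^3d^{18}(\epsilon\varrho)^{-6})$.

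(b) Take a pair on some $S\subseteq[0,1]^m$ that nearly attains $\gamma_{\mathcal S}$. Independently replace $z$ by a fixed interior point with small probability. This preserves zero covariance and makes $p=\mathbf Ez$ interior to $S$. Let $\phi$ be the identity, use labels $1,0$ with weights $p_i,1-p_i$, and put

$$G(\pi)=\mathbf Ef\big((z_i\pi_{i1}+(1-z_i)\pi_{i0})_{i\le m}\big),\qquad\pi^*_{ia}=a.$$

Closure under averaging makes $G$ liftable. We have $\bar G=\mathbf Ef$ and $G(\pi^*)=\mathbf Ef(z)$. Also $D_{i1}G(y)=-D_{i0}G(y)=\partial_i\mathrm{Cov}(f(y),z_i)$, which vanishes on $S$. A strategy with $\pi(x)=\pi^*$ has group means $p+O(1/M)$, so it is feasible for large $M$. Apply Lemma 4.1 with $Y=S$. $\square$

So far, computation has been unrestricted. We now return to $S=X^d$ and show that one finite table can serve as the sampling rule in every dimension. We assume that, for some constant $L$,

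$$\langle\nabla f(x),x'-x\rangle\le L\quad\text{for all }d,\ f\in\mathcal F_d,\ x,x'\in X^d.\tag{7}$$

This holds for costs that are uniformly Lipschitz in the maximum norm. It holds with $L=2$ for convex costs. It also holds with $L=2$ for rewards with diminishing returns, since the cost is convex along the positive and the negative part of $x'-x$. We count an arithmetic operation, or a draw from a fixed distribution, as one step.

**Theorem 5.2.** *Let $X$ be a simplex, for example $[0,1]$. Let $\mathcal F$ be a second-order class that is closed under averaging and satisfies (7). For each $\epsilon>0$ there is an algorithm using $O_\epsilon(d)$ steps per trial that achieves, on all of $\mathcal F_d$ in the adversarial model,*

$$R_n\le(\gamma+\epsilon)n+O_\epsilon(d\sqrt n).$$

Thus $O_\epsilon(d^2)$ trials of linear time match, to within $\epsilon$, any algorithm with $e^{o(d)}$ trials and unlimited computation. The exponent $2$ is already necessary for linear costs on the cube [18].

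*Proof.* Fix a small $\delta>0$. Write $z_{ia}$ for the barycentric coordinates of $z_i$, indexed by the vertices $a$ of $X$. We use these coordinates for $\lambda$ and $\mathcal P$. Integrating (7) gives

$$f((1-\delta)x+\delta x')\le f(x)+2L\delta.\tag{8}$$

Let $T$ be the set of points of $X$ whose barycentric coordinates are positive multiples of $1/\lceil(r+1)/\delta\rceil$. By rounding coordinates upward, every set $(1-\delta)u+\delta X$ with $u\in X$ meets $T$.

*A game in constant dimension.* Use the setup of Section 4 with $\phi$ the identity, groups $\tau\in T$, the vertices as labels, and weights $w_{\tau a}=\tau_a$. Put $\pi^*_{\tau a}=a$. Then $\Pi=X^{k}$ with $k=(r+1)|T|$, and every $G\in\mathcal F_k$ is liftable. Let $\eta$ be given by Lemma 4.1 for $\theta=\delta$. Compare that lemma with Theorem 3.3, taking $n=\lfloor e^{cd}\rfloor$ and $d\to\infty$. We find that

$$\min\bar G-\alpha G(\pi^*)\le\gamma+3(1+\alpha)\delta\tag{9}$$

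whenever $G\in\mathcal F_k$ satisfies condition (ii) of the lemma.

Let $\varphi$ be a probability density that is the square of a smooth function compactly supported in the interior of $X$. Its score $\psi=\nabla\log\varphi$ has finite variance. Let all variables $\zeta_\tau,\zeta'_i$ below be independent with density $\varphi$. For $G\in\mathcal F_k$, put

$$G^\delta(\pi)=\mathbf E\,G\big(((1-\delta)\pi_{\tau a}+\delta\zeta_\tau)_{\tau,a}\big).$$

Then $G^\delta\in\mathcal F_k$, and $DG^\delta(y)=(1-\delta)\,\mathbf E\,DG((1-\delta)y+\delta\zeta)$.

The points at which $G$ is differentiated here stay a fixed distance from the boundary, so (7) bounds $\nabla G$ at them, uniformly in $G$. Hence $\bar G^\delta$ is uniformly Lipschitz. Differentiating the density shows that $DG^\delta$ is smooth, with uniformly bounded $C^3$ norm. By (3), there are a finite net $\mathcal N\subset X^T$ and a number $\eta'>0$ such that, for all $G$:

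- $\min_{\mathcal N}\bar G^\delta\le\min\bar G^\delta+\delta$;
- if $\max_{\mathcal N}\|DG^\delta\|_\infty\le\eta'$, then $\|DG^\delta\|_{C^2}\le\eta$.

Put $W_0=2(1+\alpha)/\eta'$. By (9), every $G\in\mathcal F_k$ satisfies

$$\min\nolimits_{\mathcal N}\bar G^\delta-\alpha G^\delta(\pi^*)-W_0\max\nolimits_{\mathcal N}\|DG^\delta\|_\infty\le\gamma+O(\delta).$$

Since $\mathcal F_k$ is convex, the minimax theorem gives a distribution on tuples $(y,y',\tau,a,v)$, with $y,y'\in\mathcal N$ and $v$ a signed coordinate vector of $\mathbb R^r$, such that

$$\mathbf E\,\bar G^\delta(y)-\alpha G^\delta(\pi^*)\le\gamma+O(\delta)+W_0\,\mathbf E\langle v,D_{\tau a}G^\delta(y')\rangle\tag{10}$$

for all $G\in\mathcal F_k$. This distribution has finite support and does not depend on $d$.

*The rule in dimension $d$.* Given $p\in X^d$, choose for each $i$ a type $\tau_i=(1-\delta)p_i+\delta p_i'\in T$, with $p'_i\in X$. For $y\in X^T$, define a random strategy $U(y)$ by

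$$U(y)_i=(1-\delta)\big((1-\delta)y_{\tau_i}+\delta\zeta_{\tau_i}\big)+\delta\zeta_i'.$$

Draw a tuple as in (10). The rule plays $U(y)$, probes at $U(y')$, and takes $h_0=0$. For the drawn label $a$ and each $i$ with $\tau_i=\tau$, it sets

$$h_{ia}=W_0(1-\delta)^3\delta^{-1}\langle v,\psi(\zeta_i')\rangle.$$

All other entries of $h$ are zero. The rule has size $O_\delta(\sqrt d)$. Both the rule and the projection onto $\mathcal P$ take $O_\delta(d)$ steps.

To verify (1), fix $f\in\mathcal F_d$ and $z\in X^d$. Put $\tilde z=(1-\delta)z+\delta p'$ and $\tilde f(x)=\mathbf Ef((1-\delta)x+\delta\zeta')$. Define

$$G(\pi)=\tilde f\Big(\big(\textstyle\sum_a\tilde z_{ia}\pi_{\tau_ia}\big)_{i\le d}\Big),$$

which lies in $\mathcal F_k$. Then $\bar G^\delta(y)=\mathbf Ef(U(y))$. Three applications of (8) give $G^\delta(\pi^*)\le f(z)+6L\delta$. Since $\tilde z_i-\tau_i=(1-\delta)(z_i-p_i)$, the chain rule gives

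$$D_{\tau a}G(y)=(1-\delta)\sum_{i:\tau_i=\tau}(z_{ia}-p_{ia})\,\nabla_i\tilde f\big((y_{\tau_j})_{j\le d}\big).$$

Integration by parts gives

$$\nabla_i\tilde f(x)=-\frac{1-\delta}{\delta}\,\mathbf E\big[f((1-\delta)x+\delta\zeta')\,\psi(\zeta_i')\big].$$

The last term of (10) therefore equals $\mathbf E\langle f(U(y'))\,h,\ p-\lambda(z)\rangle$. So (10) implies (1) with error $\gamma+O(\delta)$. Apply Lemma 3.1 with probing probability $\delta$, and take $\delta$ to be a small multiple of $\epsilon$. $\square$

## References

[1] V. AGGARWAL AND Y. LU. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.

[2] F. BACH. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419-459, 2019.

[3] A. BAKHTIARI, K. JAMIESON, T. LATTIMORE, AND L. RATLIFF. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

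[4] X. CHEN, Y. HAN, AND Y. WANG. Adversarial combinatorial bandits with general non-linear reward functions. In *Proceedings of ICML 2021*.

[5] K. FAN. Minimax theorems. *Proc. National Academy of Sciences*, 39:42-47, 1953.

[6] U. FEIGE, V. MIRROKNI, AND J. VONDRÁK. Maximizing non-monotone submodular functions. *SIAM J. Computing*, 40:1133-1153, 2011.

[7] A. FLAXMAN, A. KALAI, AND H. B. MCMAHAN. Online convex optimization in the bandit setting: gradient descent without a gradient. In *Proceedings of SODA 2005*.

[8] D. FOSTER, A. RAKHLIN, A. SEKHARI, AND K. SRIDHARAN. On the complexity of adversarial decision making. In *Advances in Neural Information Processing Systems 35*, 2022.

[9] E. HAZAN AND S. KALE. Online submodular minimization. *J. Machine Learning Research*, 13:2903-2922, 2012.

[10] W. HOEFFDING. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13-30, 1963.

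[11] S. KAKADE, A. KALAI, AND K. LIGETT. Playing games with approximation algorithms. *SIAM J. Computing*, 39:1088-1106, 2009.

[12] R. KLEINBERG. Nearly tight bounds for the continuum-armed bandit problem. In *Advances in Neural Information Processing Systems 17*, 2004.

[13] T. LATTIMORE AND A. GYÖRGY. Mirror descent and the information ratio. In *Proceedings of COLT 2021*.

[14] R. NIAZADEH, N. GOLREZAEI, J. WANG, F. SUSAN, AND A. BADANIDIYURU. Online learning via offline greedy algorithms: applications in market design and optimization. In *Proceedings of EC 2021*.

[15] M. PEDRAMFAR AND V. AGGARWAL. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In *Advances in Neural Information Processing Systems 37*, 2024.

[16] P. RAGHAVENDRA. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC 2008*.

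[17] P. RAGHAVENDRA AND D. STEURER. How to round any CSP. In *Proceedings of FOCS 2009*.

[18] O. SHAMIR. On the complexity of bandit linear optimization. In *Proceedings of COLT 2015*.

[19] D. TOPKIS. Minimizing a submodular function on a lattice. *Operations Research*, 26:305-321, 1978.

[20] J. VONDRÁK. Symmetry and approximability of submodular maximization problems. *SIAM J. Computing*, 42:265-304, 2013.

[21] J. WARD AND S. ŽIVNÝ. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.

[22] M. ZINKEVICH. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML 2003*, 928-936.
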